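# The Price of Many Actions: Last-Iterate Convergence in Zero-Sum Games with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider last-iterate convergence in zero-sum matrix games with bandit feedback. Fiegel et al. (2025) proved that, if the action of one player is never observed, the $L^p$ norm of the exploitability gap cannot decrease faster than $t^{-1/(2+q)}$, where $q=\min\{p,2\}$. For games with $m$ actions per player, we raise this bound to $(m\log m/t)^{1/(2+q)}$, under a weaker hypothesis and on fixed games. The new bound is optimal up to constants for $p\le2$ and up to logarithms for $p>2$. We also prove an almost sure lower bound of order $(m\log\log t/t)^{1/4}$. We then show that players who remember their own actions avoid the factor $m^{1/4}$. An uncoupled algorithm achieves $\tilde O(t^{-1/4}+(m/t)^{1/3})$ at every round, with high probability and without shared randomness.

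## 1 Introduction

Two players can learn an unknown *zero-sum matrix game* by playing it repeatedly and observing one noisy loss per round. If both minimize regret, their average policies approach equilibrium at the rate $\tilde O(\sqrt{d/t})$, where $d$ is the total number of actions. *Last-iterate convergence* asks for more: the policies in use must themselves be close to equilibrium, which limits exploration.

Fiegel et al. (2025, Theorem 5.1) measured the cost of this requirement. If the sampled action of the max-player is never observed, no method has an $L^2$ rate better than $t^{-1/4}$ on all $2\times2$ games. Their theorem leaves three points open.

- It does not involve the number of actions, whereas the known upper bounds grow polynomially with it.
- Its hard game changes with the horizon, so it does not say what happens on a fixed game.
- The algorithms that reach its rate let the max-player use its own action. They therefore fall outside its hypothesis.

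This leads to our question: *how does the last-iterate rate depend on the size of the game, and how much of this dependence comes from the unobserved action?*

## 2 Contributions

For a game with $A\times B$ actions, let $m=\min\{A,B\}$ and $d=A+B$. For $p>0$, let $q=\min\{p,2\}$.

- We multiply the lower bound of Fiegel et al. (2025) by a factor of order $(m\log m)^{1/(2+q)}$. The bound holds on fixed games, even if $o(\sqrt t)$ of the hidden actions are revealed. Its almost sure version contains an iterated logarithm, which excludes any bound $Ct^{-1/4}$ valid at all rounds with positive probability.
- We show that these rates in $t$ cannot be beaten on almost every Bernoulli game without a pure equilibrium.
- We match the new bound under its own hypothesis when $A$ and $B$ are comparable. This confirms, up to logarithms, the conjecture of Fiegel et al. (2025) that their rate in $t$ cannot be improved for $p\in(2,\infty)$.
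- We give an uncoupled algorithm that reaches and keeps a gap $\varepsilon$ after $\tilde O(d/\varepsilon^3+1/\varepsilon^4)$ rounds. The earlier guarantees in Table 1 all require at least $d/\varepsilon^4$.

| Result | Model | Convergence | Rate |
|---|---|---|---|
| Fiegel et al. (2025) | blind | $L^p$ | $\Omega(t^{-1/(2+q)})$ |
| **Theorem 5.1** | almost blind | $L^p$ | $\Omega((m\log m/t)^{1/(2+q)})$ |
| **Theorem 5.1** | almost blind | almost sure | $\Omega((m\log\log t/t)^{1/4})$ |
| **Theorem 6.1** | blind | $L^p$, $p\le2$ | $O((d\log d/t)^{1/(2+p)})$ |
| **Theorem 6.1** | blind | $L^p$, $p>2$ | $\tilde O((d/t)^{1/4})$ |
| Cai et al. (2025) | uncoupled | high probability | $\tilde O((d/t)^{1/5})$ |
| Fiegel et al. (2025) | uncoupled, shared seed | $L^2$ | $\tilde O((d/t)^{1/4})$ |
| Fiegel et al. (2026) | uncoupled | high probability | $\tilde O(d^2t^{-1/4})$ |
| Zhang (2026b) | uncoupled | high probability | $\tilde O(d\,t^{-1/4})$ |
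| **Theorem 7.1** | uncoupled | high probability | $\tilde O(t^{-1/4}+(d/t)^{1/3})$ |

*Table 1: Last-iterate rates in the models of Section 4. The notation $\tilde O$ hides logarithms. The factor $d^2$ is the one computed by Zhang (2026a).*

## 3 Related works

**Learning in games.** Cai et al. (2023) obtained an uncoupled rate $t^{-1/8}$ with bandit feedback. Cai et al. (2025) reached $t^{-1/5}$ by playing running averages. Fiegel et al. (2026) attained $t^{-1/4}$ with high probability using the log-barrier. The same exponent is known for Markov games (Zhang, 2026b) and for bilinear problems on convex sets (Maiti et al., 2026). When both actions are public, Hait et al. (2026) obtained $t^{-1/2}$, and Zhang (2026a) the minimax rate $\tilde O(\sqrt{d/t})$. Section 6 uses this last result as a black box.

**Statistical lower bounds.** Our construction keeps the mechanism of Fiegel et al. (2025), in which an equilibrium policy of one player hides the unknown parameter. The factor $\log m$ is of the kind found in adaptive support recovery (Castro, 2014). The almost-everywhere statements are in the spirit of Le Cam (1953), and the iterated logarithm is in that of Farrell (1964).

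**Excess-payoff dynamics.** Section 7 builds on the dynamics of Brown and von Neumann (1950) and their Lyapunov analysis (Hofbauer and Sandholm, 2009). We discretize them with an extragradient step (Korpelevich, 1976). Dividing a weight by the played probability in order to absorb variance is an idea of Zhang (2026a), who used it with observed actions. Our product estimator resembles the Prod update (Cesa-Bianchi et al., 2007).

## 4 Setting

**Zero-sum matrix game.** The min- and max-player have action sets $\mathcal A$ and $\mathcal B$, of sizes $A,B\ge2$. The mean loss $L(a,b)\in[0,1]$ is extended bilinearly to profiles $(\mu,\nu)\in\Delta_A\times\Delta_B$. The exploitability gap is
$$EG(\mu,\nu)=\max_bL(\mu,b)-\min_aL(a,\nu)\in[0,1].$$

**Bandit feedback.** At round $t$, actions $a^t\sim\mu^t$ and $b^t\sim\nu^t$ are drawn independently. The loss $\ell^t\in[0,1]$ is then drawn from a law that depends only on $(a^t,b^t)$ and has mean $L(a^t,b^t)$. In a *Bernoulli game*, $\ell^t\in\{0,1\}$. We write $EG^t=EG(\mu^t,\nu^t)$ and $\|EG^t\|_p=\mathbb E[(EG^t)^p]^{1/p}$.

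**Blind learning.** A learning sequence is *blind* if $(\mu^t,\nu^t)$ is a function of $(a^s,\ell^s)_{s<t}$ and of some internal randomness $\omega$. This is the hypothesis of Fiegel et al. (2025, Theorem 5.1). It allows the two policies to be chosen jointly.

A sequence is *almost blind* if it may also decide, before any round $t$, to observe $b^t$. It may do so in at most $R_T$ of the first $T$ rounds, for a deterministic $R_T=o(\sqrt T)$.

**Uncoupled learning.** A sequence is *uncoupled* if $\mu^t$ is a function of $(a^s,\ell^s)_{s<t}$ and $\nu^t$ is a function of $(b^s,\ell^s)_{s<t}$. Both players know $d$.

## 5 Lower bound

Let $n$ be the largest power of two with $2n\le m$. Let $H\in\{\pm1\}^{n\times n}$ be the symmetric Sylvester–Hadamard matrix, so that $H^2=nI$. Label the actions by surjective maps $x:\mathcal A\to\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$ and $y:\mathcal B\to\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$, extended linearly to policies. For $\theta\in\mathbb R^n$ with $\|\theta\|_2<1/2$, consider the Bernoulli game
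$$L_\theta(a,b)=\tfrac12+\tfrac14\langle Hx(a)-\theta,\;y(b)\rangle\in[\tfrac18,\tfrac78].$$
Write $x=x(\mu)$ and $y=y(\nu)$. Since $\|Hy\|_\infty\ge\|Hy\|_2/\sqrt n=\|y\|_2$,
$$EG_\theta(\mu,\nu)=\tfrac14\big(\|Hx-\theta\|_\infty+\|Hy\|_\infty+\langle\theta,y\rangle\big)\ge\tfrac18\big(\|Hx-\theta\|_\infty+\|y\|_2\big).\tag{1}$$

To reach a gap $\varepsilon$, the min-player must therefore locate all $n$ coordinates of $\theta$ to within $O(\varepsilon)$. This takes information of order $\varepsilon^{-2}\log n$ on each coordinate. One round provides $y_j^2$ on coordinate $j$, and (1) limits the total $\|y\|_2^2$ to $O(\varepsilon^2)$. About $n\log n/\varepsilon^4$ rounds are thus needed. The precise statements are proved in Appendix A.

**Theorem 5.1.** *There is a universal $c>0$ such that every almost blind learning sequence has the following properties.*

*(i) For each $p\in(0,\infty)$ and Lebesgue-almost every $\theta$, in the game $L_\theta$,*
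$$\limsup_{t\to\infty}\Big(\frac{t}{m(p+\log m)}\Big)^{\frac1{2+q}}\|EG^t\|_p\ \ge\ c\,4^{-1/p}.$$

*(ii) For almost every $\theta$, in the game $L_\theta$, almost surely,*
$$\limsup_{t\to\infty}\Big(\frac{t}{m\log\log t}\Big)^{\frac14}EG^t\ \ge\ c.$$

*(iii) Suppose that the sequence is blind and that $\|EG^t\|_2\le f(t)$ for all $t\le T$ in every game $L_\theta$. If $0<f(T)\le c/\sqrt m$, then*
$$f(T)^2\sum_{t\le T}f(t)^2\ge c\,m\log m.$$

For $m=2$, part (i) already gives the rate of Fiegel et al. (2025) with a different numerical constant. It also excludes guarantees whose starting time depends on the game.

The Hadamard structure is needed only for the dependence on $m$. The dependence on $t$ is generic.

**Theorem 5.2.** *Fix an almost blind learning sequence and $p\in(0,\infty)$. For almost every Bernoulli game $L\in(0,1)^{A\times B}$ without a pure equilibrium,*
$$\limsup_{t\to\infty}t^{\frac1{2+q}}\|EG^t\|_p>0\qquad\text{and, almost surely,}\qquad\limsup_{t\to\infty}\Big(\frac t{\log\log t}\Big)^{\frac14}EG^t>0.$$

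## 6 Exploration without observing the action

We now match Theorem 5.1 with blind sequences. For $p\le2$, it is enough to retune the explore-or-exploit scheme of Fiegel et al. (2025) and to explore with pure policies, which determine $b^t$. For $p>2$, such rounds cost too much, and exploration has to use small perturbations.

We use these perturbations to simulate a game with observed actions, and run the following algorithm on it.

**Theorem (Zhang, 2026a, Theorem 1).** *Consider a game with $d$ actions per player and payoffs in $[-1,1]$, where both actions are observed. For every $\delta\in(0,1)$, there is an algorithm $\mathcal Z(\delta)$ whose profile at step $s$ has gap at most $C_0\sqrt{d/s}\,\log^{3/2}(ds/\delta)$, simultaneously for all $s$, with probability at least $1-\delta$. The constant $C_0$ is universal.*

It applies to $A\times B$ games by duplicating actions. In Algorithm 1, $C_1$ is a large universal constant and all auxiliary draws are part of $\omega$.

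> **Algorithm 1: Blind simulation**
>
> Start from any profile $(\hat\mu,\hat\nu)$. In phase $k=1,2,\dots$, let $\varepsilon=2^{-k}$ and $N=\lceil C_1d(\log d+pk)^3\varepsilon^{-4}\rceil$. Start a new copy of $\mathcal Z(\varepsilon^p)$, with profiles $(\bar\mu^s,\bar\nu^s)$, and set $s=1$.
>
> The phase lasts $6N$ rounds. In each round, play $(\hat\mu,\hat\nu)$ if $s=N$. Otherwise:
>
> 1. Draw $\bar b\sim\bar\nu^s$ and a coin with probability $1/(2-\varepsilon)$ of heads. Let $\alpha_s=\sqrt{s/N}$.
> 2. Play $\mu^t=(1-\alpha_s)\hat\mu+\alpha_s\bar\mu^s$. Play $\nu^t=(1-\varepsilon)\hat\nu+\varepsilon\mathbf e_{\bar b}$ on heads and $\nu^t=\hat\nu$ on tails.
> 3. Let $\bar\ell=\ell^t$ on heads and $\bar\ell=1-\ell^t$ on tails.
> 4. With probability $\alpha_s\bar\mu^s(a^t)/\mu^t(a^t)$, give $(a^t,\bar b,\bar\ell)$ to $\mathcal Z$ and increase $s$ by one.
>
> At the end of the phase, set $(\hat\mu,\hat\nu)=(\bar\mu^s,\bar\nu^s)$.

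The coin cancels the contribution of $\hat\nu$ to the loss. The weight $\alpha_s$ keeps the early, inaccurate profiles of $\mathcal Z$ from spoiling the gap. Appendix B proves the resulting bounds.

**Theorem 6.1.** *There is a universal $C$ such that, for each $p\in(0,\infty)$, some blind sequence satisfies, in every game and at every round,*
$$\|EG^t\|_p\le\begin{cases}C\,2^{1/p}\,(d\log d/t)^{1/(2+p)}&\text{if }p\le2,\\[2pt] C\,(d/t)^{1/4}\,(p\log(dt))^{3/4}&\text{if }p>2.\end{cases}$$
*For $p>2$, almost surely, $EG^t$ obeys the same bound for all large $t$.*

For $A\asymp B$ and fixed $p\le2$, the optimal blind rate is therefore exactly of order $(d\log d/t)^{1/(2+p)}$.

## 7 Extragradient on excess payoffs

We now let each player use its own action, and remove the dimension from the $t^{-1/4}$ term.

**Excess payoffs.** View a profile as a vector $w=(\mu,\nu)$ indexed by the disjoint union of $\mathcal A$ and $\mathcal B$. Define
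$$F_a(w)=L(\mu,\nu)-L(a,\nu),\qquad F_b(w)=L(\mu,b)-L(\mu,\nu).$$
Then $EG(w)=\max_aF_a(w)+\max_bF_b(w)$. The algorithm keeps every $F_i(w)$ below a decreasing threshold $\beta$. To do so, it moves mass toward action $i$ at the rate
$$z_i=\frac1{w_i}\exp\Big(-\frac{\beta-F_i(w)}{\tau h_i}\Big),\qquad h_i=1+\frac1{dw_i}.$$
Rarely played actions have noisier estimates, and they receive a higher temperature $\tau h_i$. For a vector $y\ge0$, a move of size $\gamma$ leads to the profile $w[y]$ given by
$$w[y]_a=\Big(1-\gamma\sum_{a'}y_{a'}\Big)w_a+\gamma y_a,\qquad w[y]_b=\Big(1-\gamma\sum_{b'}y_{b'}\Big)w_b+\gamma y_b.$$

**Rate estimation.** Suppose that a profile $\tilde w$ is played for $N$ rounds. Round $r$ gives the following unbiased estimates of $F(\tilde w)$:
$$Y_a^r=\ell^r\Big(1-\frac{\mathbb 1\{a^r=a\}}{\tilde w_a}\Big),\qquad Y_b^r=\ell^r\Big(\frac{\mathbb 1\{b^r=b\}}{\tilde w_b}-1\Big).$$
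Exponentiating their mean would create too much bias. We use instead
$$\hat z_i=\frac{e^{-\beta/(\tau h_i)}}{w_i}\prod_{r=1}^N\Big(1+\frac{Y_i^r}{N\tau h_i}\Big).\tag{2}$$
If the coordinates of $\hat z$ belonging to one player sum to more than one, that player resets them to zero.

> **Algorithm 2: Excess-payoff extragradient**
>
> Start from the uniform profile $w$ and $\beta=2$. In epoch $k=0,1,\dots$, let
> $$\varepsilon=2^{-k},\quad\Lambda=\lceil\Lambda_0(k+\log(d/\delta))\rceil,\quad\tau=\frac\varepsilon{\Lambda^3},\quad\gamma=\frac\tau\Lambda,\quad N=\frac{\Lambda^3(d+1/\tau)}{\tau^2}.$$
> Repeat the following step $\varepsilon/\tau^2$ times:
>
> 1. Play $\tilde w=w$ for $N$ rounds and compute $\hat z$ by (2).
> 2. Play $\tilde w=w[\hat z]$ for $N$ rounds and compute $\hat z'$ by (2), with the same $w$ and $h$.
> 3. Set $w\leftarrow w[\hat z']$ and $\beta\leftarrow\beta-\tau^2$.

Each player computes its own coordinates from its own observations, so the algorithm is uncoupled.

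An epoch has $\tilde O(1/\varepsilon)$ steps. The part $d/\tau^2$ of the batch size gives each $\hat z_i$ a small relative error. These errors reach the opponent only through bounded linear combinations. The variance of such a combination is absorbed by the factor $1/w_i$ as soon as $N\gtrsim\tau^{-3}$, whatever the value of $d$. Appendix C turns this into the following guarantee.

**Theorem 7.1.** *There are universal constants $\Lambda_0$ and $C$ such that, for every game and every $\delta\in(0,1)$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$\forall t\ge1,\qquad EG^t\le C\log^5\Big(\frac{dt}\delta\Big)\Big[t^{-1/4}+\Big(\frac dt\Big)^{1/3}\Big].$$

**Remark 7.2.** This separates the two models. Take $A=B$, $T=d^4$ and $\delta=1/T$. Theorem 7.1 gives an $L^2$ rate $f$ up to time $T$ with $f(T)=\tilde O(1/d)$ and $f(T)^2\sum_{t\le T}f(t)^2\le\operatorname{polylog}(d)$. By Theorem 5.1(iii), no blind sequence achieves this for large $d$.

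## 8 Conclusion

When one action is hidden, the last-iterate rate in square games is $(d\log d/t)^{1/(2+q)}$, up to constants for $p\le2$ and up to logarithms for $p>2$. Players who remember their own actions do better by a polynomial factor in $d$. Three questions are not settled here.

**Unbalanced games:** Our blind lower bound involves $\min\{A,B\}$ and our upper bound involves $A+B$. Which one governs the leading term?

**Logarithmic factors:** Can Theorem 5.1 be matched up to constants for $p>2$, and almost surely?

**Uncoupled players:** We do not claim that Theorem 7.1 is optimal, since the blind lower bounds do not apply to it. Can the term $(d/t)^{1/3}$ be reduced in very large games?

## References

- Brown, G. W. and von Neumann, J. (1950). Solutions of games by differential equations. *Contributions to the Theory of Games I*.
- Cai, Y., Luo, H., Wei, C.-Y. and Zheng, W. (2023). Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. arXiv:2303.02738.
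- Cai, Y., Luo, H., Wei, C.-Y. and Zheng, W. (2025). From average-iterate to last-iterate convergence in games: a reduction and its applications. arXiv:2506.03464.
- Castro, R. M. (2014). Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Fiegel, C., Ménard, P., Kozuno, T., Valko, M. and Perchet, V. (2025). The harder path: last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*; arXiv:2604.16087.
- Fiegel, C., Ménard, P., Kozuno, T., Valko, M. and Perchet, V. (2026). Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
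- Goldman, A. J. and Tucker, A. W. (1956). Theory of linear programming. *Linear Inequalities and Related Systems*.
- Hait, S., Li, P., Luo, H. and Zhang, M. (2026). Near-optimal last-iterate convergence for zero-sum games with bandit feedback and opponent actions. arXiv:2605.09363.
- Hofbauer, J. and Sandholm, W. H. (2009). Stable games and their dynamics. *J. Econ. Theory* 144.
- Korpelevich, G. M. (1976). The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody* 12.
- Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
- Maiti, A., Zhang, C. J., Jamieson, K., Morgenstern, J., Panageas, I. and Ratliff, L. J. (2026). Efficient uncoupled learning dynamics with $\tilde O(T^{-1/4})$ last-iterate convergence in bilinear saddle-point problems over convex sets under bandit feedback. arXiv:2602.21436.
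- Neu, G. (2015). Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Zhang, Y. (2026a). Minimax last-iterate convergence in matrix games with observed actions. arXiv:2609.34656.
- Zhang, Y. (2026b). Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968.

## Appendix A. Proofs of the lower bounds

**Notations.** Let $\Theta\subset\mathbb R^n$ be bounded and open, and let $\sigma\in(0,1/2]$. Consider Bernoulli games $L_\theta(a,b)=L_0(a,b)-\langle\theta,g(b)\rangle$ for $\theta\in\Theta$, with entries in $[\sigma,1-\sigma]$ and $\|g(b)\|_2\le1$. We call the family *$\sigma$-hard* if some affine map $\hat\theta$ satisfies, for all $\theta,\mu,\nu$,
$$EG_\theta(\mu,\nu)\ge\sigma\big(\|\hat\theta(\mu)-\theta\|_\infty+\|g(\nu)\|_2\big).\tag{3}$$
By (1), the family of Section 5 is $\frac18$-hard, with $g=y/4$ and $\hat\theta=Hx$.

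Let $\mathbb P_\theta$ be the law of $\omega$ and of the observations in $L_\theta$. Finite-horizon likelihoods are polynomial in the entries of the game, so the sets of games considered below are Borel.

**Information in one round.** Set $u_j^t=g_j(\nu^t)^2$ if $b^t$ is hidden, and $u_j^t=\sum_b\nu^t(b)g_j(b)^2$ if it is observed. These quantities are predictable. Let $\theta,\theta'\in\Theta$ differ by $\Delta\mathbf e_j$. Given the past, the laws of the observation of round $t$ under $\theta$ and $\theta'$ satisfy
$$\mathrm{KL}\le\chi^2\le2\Delta^2u_j^t/\sigma.\tag{4}$$
Indeed, the observed actions have the same law in both games, and Bernoulli laws with means $r,r'$ have $\chi^2=(r-r')^2/(r'(1-r'))$. Moreover, (3) gives, for every $\theta$,
$$\sum_{t\le T}\sum_ju_j^t\le R_T+\sum_{t\le T}\min\{1,EG_\theta^t/\sigma\}^2.\tag{5}$$

**Lemma A.1.** *Let $f$ be positive, $D=n(1+p+\log n)$ and $\varepsilon=e\,4^{1/p}f(T)/\sigma$. Suppose that a cube $Q=\theta_0+\{\pm\varepsilon\}^n$ lies in $\Theta$, and that $\|EG^t\|_p\le f(t)$ for all $t\le T$ in every game of $Q$. Then*
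$$D\le\frac{24\,\varepsilon^2}\sigma\Big(R_T+\sum_{t\le T}\min\{1,f(t)/\sigma\}^q\Big).$$

*Proof.* The events $E_\theta=\{\|\hat\theta(\mu^T)-\theta\|_\infty<\varepsilon\}$, for $\theta\in Q$, are disjoint. By (3) and Markov's inequality, $\mathbb P_\theta(E_\theta)\ge1-\rho$, where $\rho=e^{-p}/4$.

Let $\theta^j$ be the neighbor of $\theta$ in direction $j$, and average uniformly over $(\theta,j)$. Since $\theta\mapsto\theta^j$ is an involution, the average of $\mathbb P_{\theta^j}(E_\theta)$ equals that of $\mathbb P_\theta(E_{\theta^j})$. By disjointness, the latter is at most $\rho/n$.

Restrict all laws to the first $T$ rounds. Data processing, joint convexity and the bound $\mathrm{kl}(r,r')\ge r\log(1/r')-\log2$ give
$$\operatorname{avg}\mathrm{KL}(\mathbb P_\theta,\mathbb P_{\theta^j})\ge\tfrac34\log(n/\rho)-\log2\ge\frac D{3n}.$$
By the chain rule and (4), the same average is at most $\frac{8\varepsilon^2}{\sigma n}\max_{\theta\in Q}\mathbb E_\theta\sum_{t,j}u_j^t$. We conclude with (5), because $q\le2$ and $q\le p$ imply
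$$\mathbb E_\theta\min\{1,EG_\theta^t/\sigma\}^2\le\min\{1,f(t)/\sigma\}^q.\qquad\blacksquare$$

**Proposition A.2.** *In a $\sigma$-hard family, let $c_\sigma=\sigma^{3/2}/24$. For almost every $\theta$,*
$$\limsup_t\,(t/D)^{\frac1{2+q}}\|EG^t\|_p\ge c_\sigma4^{-1/p}\quad\text{and, almost surely,}\quad\limsup_t\Big(\frac t{n\log\log t}\Big)^{\frac14}EG^t\ge c_\sigma.$$

*Proof.* **The $L^p$ bound.** Suppose that it fails. Then there are a time $T_0$ and a set $S\subset\Theta$ of positive measure on which $\|EG^t\|_p\le f(t)$ for all $t$, where
$$f(t)=1\ \text{ for }t<T_0,\qquad f(t)=c_\sigma4^{-1/p}(D/t)^{1/(2+q)}\ \text{ for }t\ge T_0.$$
Translations are continuous in $L^1$, so $\bigcap_{v\in\{\pm\varepsilon\}^n}(S-v)$ has positive measure for all small $\varepsilon$. Hence Lemma A.1 applies for all large $T$, with $\varepsilon=(ec_\sigma/\sigma)(D/T)^{1/(2+q)}$.

We have $c_\sigma\le\sigma$, $q/(2+q)\le1/2$ and $R_T=o(\sqrt T)$. The parenthesis in the lemma is therefore at most $3T(D/T)^{q/(2+q)}$ for large $T$. This gives $D\le72e^2c_\sigma^2\sigma^{-3}D<D$, a contradiction.

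**The almost sure bound.** Now let $f(t)=c_\sigma(n\log\log t/t)^{1/4}$. If the bound fails, there are $T_0\ge16$, $\rho>0$ and a compact set $S\subset\Theta$ of positive measure such that
$$\mathbb P_\theta\big(\forall t\ge T_0,\ EG_\theta^t\le f(t)\big)\ge\rho\qquad\text{for all }\theta\in S.$$
Set $T_k=2^{12k}$, $\varepsilon_k=4f(T_k)/\sigma$ and $V_k=3T_kf(T_k)^2/\sigma^2$. Choose $k_0$ so that the following hold for all $k\ge k_0$:

- $T_k\ge T_0$ and $\varepsilon_{k+1}\le\varepsilon_k/4$;
- $S-\varepsilon_k\mathbf e_j\subset\Theta$ for every $j$;
- $R_{T_k}+T_0+\sum_{T_0\le t\le T_k}f(t)^2/\sigma^2\le V_k$.

For $\theta\in\mathbb R^n$, define
$$E(\theta,k,j)=\Big\{\sigma\|\hat\theta(\mu^t)-\theta\|_\infty\le f(t)\text{ for }T_0\le t\le T_k\Big\}\cap\Big\{\sum_{t\le T_k}u_j^t\le V_k/n\Big\}.$$
Let $\theta\in S$ and $k\ge k_0$. By (3) and (5), some $j$ satisfies $\mathbb P_\theta(E)\ge\rho/n$, where $E=E(\theta,k,j)$.

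Put $\theta'=\theta-\varepsilon_k\mathbf e_j$, and let $W_t$ be the likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_{\theta'}$ after $t$ rounds. By (4), $W_t^2\exp(-2\varepsilon_k^2\sum_{s\le t}u_j^s/\sigma)$ is a supermartingale under $\mathbb P_{\theta'}$. The Cauchy–Schwarz inequality then yields
$$\mathbb P_\theta(E)^2\le\mathbb P_{\theta'}(E)\exp\Big(\frac{2\varepsilon_k^2V_k}{\sigma n}\Big)\le\mathbb P_{\theta'}(E)\log T_k,$$
since the exponent equals $96c_\sigma^4\sigma^{-5}\log\log T_k$. Therefore
$$\sum_j\mathbb P_{\theta-\varepsilon_k\mathbf e_j}\big(E(\theta,k,j)\big)\ge\frac{\rho^2}{n^2\log T_k}.$$
Integrate over $S$, change variables and sum over $k$. As $\sum_k1/\log T_k=\infty$,
$$\int_\Theta\sum_{k\ge k_0}\sum_j\mathbb P_{\theta'}\big(E(\theta'+\varepsilon_k\mathbf e_j,k,j)\big)\,d\theta'=\infty.$$

For fixed $\theta'$, however, these events are disjoint. Indeed, take $(k,j)\ne(k',j')$ with $k\le k'$. If both events occurred, $\hat\theta(\mu^{T_k})$ would be within $\varepsilon_k/4$ of two points that are at least $3\varepsilon_k/4$ apart. The integral is thus at most the volume of $\Theta$, a contradiction. $\blacksquare$

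*Proof of Theorem 5.1.* Take $\sigma=1/8$. Since $n>m/4$, we have $D\ge m(p+\log m)/6$, and Proposition A.2 gives (i) and (ii). For (iii), apply Lemma A.1 with $p=2$, $R_T=0$ and $\theta_0=0$. The cube lies in $\Theta$ because $16ef(T)\sqrt n<1/2$ when $c$ is small. $\blacksquare$

*Proof of Theorem 5.2.* **Regular games.** By strict complementarity (Goldman and Tucker, 1956), every game has an equilibrium $(\mu^\star,\nu^\star)$ in which each unused action is strictly suboptimal. Let $I,J$ be its supports and $v>0$ its value.

If $|I|>|J|$, the identity $L_{IJ}\nu^\star_J=v\mathbf 1$ makes the columns of $[L_{IJ},\mathbf 1]$ dependent. This happens only on a null set of games, and the case $|J|>|I|$ is symmetric. So, for almost every $L$, the matrix $L_{IJ}$ is square and invertible. Call such a game *regular*.

In a regular game, $\nu_J^\star\propto L_{IJ}^{-1}\mathbf 1$ and $\mu_I^\star\propto L_{IJ}^{-\top}\mathbf 1$. By continuity, nearby games are regular with the same supports.

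**Growth of the gap.** Let $L$ be regular and $G=EG(\mu,\nu)$. Then $L(a,\nu)\ge v-G$ for every $a$. Averaging over $\mu^\star$ shows that $\nu$ has mass $O(G)$ outside $J$. Since $L(\mu^\star,\nu)\le v$, we also get $|L(a,\nu)-v|=O(G)$ for $a\in I$. Inverting $L_{IJ}$ gives $\|\nu-\nu^\star\|=O(G)$. In the same way, $\|\mu-\mu^\star\|=O(G)$. The constants are locally uniform in $L$.

**A hard segment.** Without a pure equilibrium, $|J|\ge2$. Fix $b_0\in J$ and let $g(b)=\mathbb 1\{b=b_0\}-\nu^\star(b_0)$. Let $r\ne0$ be supported on $I$ and solve $r_I^\top L_{IJ}=g_J^\top$. Since $g(\nu^\star)=0$, the entries of $r$ sum to zero.

For small $\theta\in\mathbb R$, the game $L(a,b)-\theta g(b)$ is regular with equilibrium $(\mu^\star+\theta r,\nu^\star)$. The growth bound gives (3) for some $\sigma>0$, with $\hat\theta(\mu)=\langle\mu-\mu^\star,r\rangle/\|r\|_2^2$. By Proposition A.2, the conclusion holds almost everywhere on a segment through $L$.

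**From segments to all games.** Work in a small ball of regular games with the same supports. Slice it into the parallel planes obtained by adding one constant to column $b_0$ and another to all entries. On each slice $\nu^\star$ is constant, since it is the only distribution on $J$ that equalizes the rows of $I$. The hard segments through the points of a slice therefore lie in its plane and are parallel.

Fubini's theorem, applied within each plane and then across planes, shows that the exceptional set is null in the ball. Countably many such balls cover all regular games without a pure equilibrium. $\blacksquare$

## Appendix B. Proofs for the blind upper bounds

*Proof of Theorem 6.1 for $p\le2$.* We use Theorem 1 of Neu (2015). With $K$ arms and parameters $\eta_s=2\gamma_s=\sqrt{\log K/(Ks)}$, the regret of EXP3-IX after $s$ steps is at most
$$4\sqrt{Ks\log K}+\big(2\sqrt{Ks/\log K}+1\big)\log(2/\delta)$$
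with probability at least $1-\delta$. The parameters do not depend on $\delta$.

Let both players run this algorithm. By the Azuma–Hoeffding inequality and a union bound over actions, $s$ times the gap of the average profile exceeds the sum of the two regrets by at most $O(\sqrt{s\log(d/\delta)})$, with probability $1-\delta$. Integrating the tails, the gap of the average has $L^2$ norm at most $C'\sqrt{d\log d/s}$.

Let $\pi_t=\min\{1,(d\log d/t)^{p/(2+p)}\}$ and draw $U$ uniformly in $[0,1]$. Following Fiegel et al. (2025), round $t$ explores if $\lfloor U+\sum_{s\le t}\pi_s\rfloor$ increases at time $t$. This has probability $\pi_t$.

An exploration round performs one step of EXP3-IX. Its max-player action is drawn in advance from $\omega$ and played as a pure policy, so the sequence is blind. Every other round plays the average of the EXP3-IX profiles so far. That average contains at least $\lfloor t\pi_t\rfloor$ steps, and their number depends only on $U$. For $t\ge d\log d$,
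$$\mathbb E[(EG^t)^p]\le\pi_t+\Big(C'\sqrt{\frac{2d\log d}{t\pi_t}}\Big)^p=\big(1+(\sqrt2C')^p\big)\pi_t.$$
This is the claim. For smaller $t$, it follows from $EG^t\le1$. $\blacksquare$

*Proof of Theorem 6.1 for $p>2$.* Consider phase $k$ of Algorithm 1, conditionally on its past.

**The simulated game.** A round is passed to $\mathcal Z$ with probability exactly $\alpha_s$. Given that it is passed, $a^t$ and $\bar b$ are independent with laws $\bar\mu^s$ and $\bar\nu^s$. Given also that they equal $(a,b)$, the mean of $\bar\ell$ is
$$\frac{(1-\varepsilon)L(a,\hat\nu)+\varepsilon L(a,b)+(1-\varepsilon)(1-L(a,\hat\nu))}{2-\varepsilon}=\frac{1-\varepsilon+\varepsilon L(a,b)}{2-\varepsilon}.$$
Thus $\mathcal Z$ faces a game with observed actions whose gap is $\varepsilon/(2-\varepsilon)$ times that of $L$. For $C_1$ large enough, with probability at least $1-\varepsilon^p$,
$$EG(\bar\mu^s,\bar\nu^s)\le\frac{2C_0}\varepsilon\sqrt{\frac ds}\,\log^{3/2}\frac{dN}{\varepsilon^p}\le\varepsilon\sqrt{\frac Ns}\qquad\text{for all }s\le N.\tag{6}$$

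**Length of the simulation.** The waiting times are independent geometric variables with parameters $\alpha_s$. They are stochastically dominated by $1+X_s/\alpha_s$, with $X_s$ independent standard exponential variables. For $\lambda=1/(2\sqrt N)$, we have $\mathbb Ee^{\lambda X_s/\alpha_s}\le e^{2\lambda/\alpha_s}$. Also $\sum_{s\le N}1/\alpha_s\le2N$.

So $s$ fails to reach $N$ within $6N$ rounds with probability at most $e^{4\lambda N-5\lambda N}=e^{-\sqrt N/2}\le\varepsilon^p$. Call the phase *successful* if $s$ reaches $N$ and (6) holds. A successful phase returns a profile with gap at most $\varepsilon$.

**Final bound.** With $v$ the value of the game, $EG$ is the sum of $\max_bL(\mu,b)-v$ and $v-\min_aL(a,\nu)$. Both terms are convex with values in $[0,1]$. If phases $k-1$ and $k$ are successful, every round of phase $k$ therefore satisfies
$$EG^t\le EG(\hat\mu,\hat\nu)+\alpha_sEG(\bar\mu^s,\bar\nu^s)+\varepsilon\le4\varepsilon.$$
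For $k=1$, we use $EG(\hat\mu,\hat\nu)\le1=2\varepsilon$ instead of a previous phase. It follows that $\|EG^t\|_p\le4\varepsilon+(4(2\varepsilon)^p)^{1/p}\le8\varepsilon$.

A round $t$ of phase $k$ satisfies $16^{k-1}\le t\le O(d(\log d+pk)^3\varepsilon^{-4})$, which gives the stated rate. By the Borel–Cantelli lemma, only finitely many phases fail, which gives the almost sure claim. $\blacksquare$

## Appendix C. Proofs for the excess-payoff extragradient

**Notations.** Constants in $O(\cdot)$ are universal and independent of $\Lambda_0$, which is chosen large at the end. In particular, $\Lambda$ exceeds any fixed constant, and $e^\Lambda$ exceeds any fixed power of $d\Lambda2^k/\delta$. The parameters satisfy
$$\frac d{N\tau^2}\le\frac1{\Lambda^3},\qquad\frac d{N\tau}\le\frac\gamma{\Lambda^2},\qquad\frac1{N\tau^2}\le\frac\gamma{\Lambda^2}.\tag{7}$$
We always have $h_iw_i\ge1/d$ and $\tilde w_i\ge(1-\gamma)w_i$. The factors in (2) are therefore positive, and all profiles are well defined.

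At the start of a step, let
$$s_i=\beta-F_i(w),\qquad Z=\sum_iz_i,\qquad\Phi=\sum_ih_iz_i,\qquad\chi=\sum_i\frac{h_iz_i^2}{w_i}.$$
Then $Z\le\Phi$. Since $\sum_ih_iw_i=3$, the Cauchy–Schwarz inequality gives $\Phi^2\le3\chi$. We call the state *good* if $\Phi\le1/2$ and $\gamma z_i\le w_i$ for all $i$.

**Slacks.** A good state satisfies
$$\tau/2\le s_i\le3,\qquad\langle z,s\rangle\le\Lambda\tau.\tag{8}$$
The lower bound on $s_i$ follows from $w_iz_i\le1/2$. For the last bound, the indices with $s_i\le\Lambda\tau h_i$ contribute at most $\Lambda\tau\Phi\le\Lambda\tau/2$. Every other index has $z_i\le e^{-\Lambda}/w_i$ and $1/w_i\le dh_i\le3d/\tau$. Together these contribute at most $9d^2e^{-\Lambda}/\tau\le\tau$.

**Effect of a move.** Let $M_{ab}=L(a,b)-L(a,\nu)-L(\mu,b)+L(\mu,\nu)$. Define a matrix $K$, with entries in $[-2,2]$, by
$$K_{aa'}=-F_{a'}(w),\qquad K_{bb'}=-F_{b'}(w),\qquad K_{ab}=-M_{ab},\qquad K_{ba}=M_{ab}.$$
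Let $y\ge0$ have masses $P,Q\le1$ on the two action sets. Bilinearity gives, in each coordinate,
$$F(w[y])=F(w)+\gamma Ky+O(\gamma^2).\tag{9}$$
The terms in $M$ cancel in $\langle y,Ky\rangle$. Hence, when $s\ge0$,
$$\langle y,Ky\rangle=-P\sum_ay_a(\beta-s_a)-Q\sum_by_b(\beta-s_b)\le-\frac\beta2\|y\|_1^2+\|y\|_1\langle y,s\rangle.\tag{10}$$

**Lemma C.1 (one batch).** *In a good state, consider a batch played at $\tilde w=w[y]$, with $y$ as above, and condition on its past. The mean $\bar z$ of (2) satisfies*
$$\bar z_i=z_i\exp\big((Ky)_i/(\Lambda h_i)\big)\,(1+O(\gamma)).$$
*There is a random vector $\xi$ with the following properties.*

*(a) If $\|f\|_\infty\le2$ and $|\lambda|\le1/\gamma$, then $\mathbb Ee^{\lambda\langle f,\xi\rangle}\le e^{\lambda^2\gamma\chi/\Lambda}$.*

*(b) With probability at least $1-3de^{-\Lambda}$, no reset occurs and*
$$\hat z=\bar z+\xi,\qquad z/2\le\hat z\le2z,\qquad\|K\xi\|_\infty\le2\sqrt{\gamma(1+\chi)}.$$

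*Proof.* Let $\eta_i=1/(N\tau h_i)$. The product in (2) has mean
$$(1+\eta_iF_i(\tilde w))^N=\exp\Big(\frac{F_i(\tilde w)}{\tau h_i}+O\Big(\frac1{N\tau^2}\Big)\Big).$$
With (7) and (9), this proves the formula for $\bar z$. In particular, $\bar z_i=z_i(1+O(1/\Lambda))$.

Consider the martingales
$$\Pi_i^r=\prod_{l\le r}\frac{1+\eta_iY_i^l}{1+\eta_iF_i(\tilde w)}.$$
Stop them all at the first time when some $|\Pi_i^r-1|$ exceeds $1/4$, or at $N$ if there is no such time. Let $\xi_i=\bar z_i(\Pi_i^{\rm stop}-1)$.

**Single coordinates.** Up to the stopping time, the increments of $\Pi_i$ are $O(\eta_i/w_i)=O(\gamma/\Lambda^2)$. Their conditional variances sum to $O(N\eta_i^2/w_i)=O(\Lambda^{-3})$. Freedman's inequality gives
$$\mathbb P(|\Pi_i^{\rm stop}-1|>1/4)\le2e^{-\Omega(\Lambda^3)}\le e^{-\Lambda}.$$
Outside these $d$ events, (2) equals $\bar z+\xi$ and lies between $z/2$ and $2z$. Its total mass is at most $2Z\le1$, so there is no reset.

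**Linear combinations.** An increment of the martingale that ends at $\langle f,\xi\rangle$ is the centered version of $\sum_ig_iY_i^r$, for predictable coefficients $g_i=O(z_i\eta_i)$. The part of the min-player is
$$\ell^r\Big(\sum_ag_a-\frac{g_{a^r}}{\tilde w_{a^r}}\Big).$$
Here $\sum_ag_a$ is the mean of $g_{a^r}/\tilde w_{a^r}$. So this part has second moment at most $\sum_ag_a^2/\tilde w_a$, and absolute value at most $2\max_a|g_a|/\tilde w_a$. The same holds for the max-player.

By (7), the increment is $O(\gamma/\Lambda^2)$ and has conditional variance $O(\gamma\chi/(N\Lambda^2))$. We obtain (a) by applying, $N$ times, the inequality $\mathbb Ee^X\le e^{\mathbb EX^2}$ for centered $X$ with $|X|\le1$.

Finally, apply (a) to each row of $K$ with $\lambda=\pm\Lambda/\sqrt{\gamma(1+\chi)}$. This is allowed because $\gamma\le\Lambda^{-4}$. Markov's inequality gives the bound on $\|K\xi\|_\infty$, except with probability $2de^{-\Lambda}$. $\blacksquare$

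**Lemma C.2 (one step).** *For a step that starts in a good state, there is a random variable $X$ such that, conditionally on the past,*
$$\mathbb E\exp\big(16\Lambda(X-\gamma\chi/14)\big)\le1.\tag{11}$$
*If the event of Lemma C.1(b) holds in both batches, the next state, marked by $+$, satisfies $\gamma z^+\le w^+$ and*
$$\Phi^+\le\Phi+X-\gamma\chi/7+O(\gamma/\Lambda).\tag{12}$$

*Proof.* Define $G(u)=\sum_ih_iz_ie^{u_i/h_i}$, so that $G(0)=\Phi$. Set
$$x=K\hat z/\Lambda,\qquad x'=K\hat z'/\Lambda,\qquad\tilde z=\nabla G(x).$$
The entries of $x$ and $x'$ are $O(1/\Lambda)$. On that range, $\nabla G$ is within a factor two of $z$, and $\nabla^2G$ is within a factor two of $\operatorname{diag}(z_i/h_i)$.

Let $\xi'$ be the vector of Lemma C.1 for the second batch, and let $X=\langle K^\top\tilde z,\xi'\rangle/\Lambda$. The vector $K^\top\tilde z$ is fixed before that batch and has entries in $[-2,2]$. Part (a) with $\lambda=16$ proves (11).

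Assume now that (b) holds in both batches. Their means are $z(1+O(\gamma))$ and $\tilde z(1+O(\gamma))$, so
$$\|K(\hat z-z)\|_\infty+\|K(\hat z'-\tilde z)\|_\infty=O\big(\sqrt{\gamma(1+\chi)}\big).\tag{13}$$

**Extragradient.** With $\mathcal D$ the Bregman divergence of $G$,
$$G(x')-G(0)=\langle\tilde z,x'\rangle+\mathcal D(x',x)-\mathcal D(0,x).$$
Let $V=\sum_iz_ix_i^2/h_i$. The Hessian bounds and the Cauchy–Schwarz inequality give
$$\mathcal D(0,x)\ge V/4,\qquad\mathcal D(x',x)\le\|x'-x\|_\infty^2,\qquad\|\tilde z-z\|_1\le2\sqrt V.$$
By (13), $\|x'-x\|_\infty^2=O(\Lambda^{-2}(V+\gamma(1+\chi)))$. The term in $V$ is absorbed by $\mathcal D(0,x)$.

Next, (8), (10) and $\beta\ge\varepsilon=\gamma\Lambda^4$ give
$$\langle\tilde z,x'\rangle=\frac{\langle\tilde z,K\tilde z\rangle}\Lambda+X+O\Big(\frac\gamma\Lambda\Big)\le-\frac{\gamma\Lambda^3Z^2}8+4\gamma\Lambda Z+X+O\Big(\frac\gamma\Lambda\Big).$$
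Consequently,
$$G(x')\le\Phi+X-\frac{\gamma\Lambda^3Z^2}8+4\gamma\Lambda Z+O\Big(\frac{\gamma(1+\chi)}\Lambda\Big).\tag{14}$$

**Change of the slacks.** Let $h(u)=1+1/(du)$ and
$$\psi(u,s)=\frac{h(u)}u\exp\Big(-\frac s{\tau h(u)}\Big),$$
so that $\Phi=\sum_i\psi(w_i,s_i)$. By (9) and the update of $\beta$, we have $s^+=s-\tau x'+O(\tau^2)$. With (8), this gives $0\le s^+\le2s$ and $\psi(w_i,s_i^+)=h_iz_i(1+O(1/\Lambda))$. Since $\tau=\gamma\Lambda$, it also gives
$$\sum_i\psi(w_i,s_i^+)\le G(x')+O(\gamma\Lambda Z).\tag{15}$$

**Change of the probabilities.** Let $\alpha=1-2\gamma Z$ and $r_i=\gamma z_i/w_i\le1$. From $z/2\le\hat z'\le2z$, we get
$$w_i^+\ge\alpha w_i(1+r_i/2).$$
For $s\ge0$, the function $u\mapsto u\psi(u,s)$ is nonincreasing. Also $h(\alpha u)\le h(u)/\alpha$. These two facts give
$$\psi(w_i^+,s_i^+)\le\frac{\psi(\alpha w_i,s_i^+)}{1+r_i/2}\le\frac{\kappa_i\,\psi(w_i,s_i^+)}{1+r_i/2},\qquad\kappa_i=\alpha^{-2}\exp\Big(\frac{2\gamma Zs_i^+}{\tau h_i}\Big).$$
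The exponent is $O(1/\Lambda)$, so $\kappa_i=1+O(\gamma Z(1+s_i/(\tau h_i)))$. Moreover, $1/(1+r_i/2)\le1-r_i/3$. Summing over $i$ and using (8),
$$\Phi^+\le\sum_i\psi(w_i,s_i^+)-\frac{\gamma\chi}6+O(\gamma\Lambda Z).\tag{16}$$
Since $-\Lambda^3Z^2/8+O(\Lambda Z)\le O(1/\Lambda)$, inequalities (14), (15) and (16) prove (12).

The same bounds on $w_i^+$, $h(w_i^+)$ and $s_i^+$ finally give
$$\frac{\gamma z_i^+}{w_i^+}\le(1+O(1/\Lambda))\frac{r_i}{(1+r_i/2)^2}\le\frac{1+O(1/\Lambda)}2\le1.\qquad\blacksquare$$

*Proof of Theorem 7.1.* **One epoch.** Suppose that epoch $k$ starts in a good state with $\Phi\le1/4$. It has $J=\varepsilon/\tau^2$ steps. Stop the process as soon as a state is not good.

By (11) and Markov's inequality, the sum of $X-\gamma\chi/14$ over any fixed interval of steps exceeds $1/16$ with probability at most $e^{-\Lambda}$. Except with probability
$$(J^2+6dJ)e^{-\Lambda}\le\delta2^{-k-1},$$
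no such sum exceeds $1/16$ and all the events of Lemma C.1(b) hold.

Work on this event. Whenever $\Phi>1/4$, we have $\chi>1/48$, so (12) gives $\Phi^+\le\Phi+X-\gamma\chi/14$. Summing from the most recent state with $\Phi\le1/4$ shows that every state reached satisfies
$$\Phi\le\tfrac14+\tfrac1{16}+O(\gamma/\Lambda)\le\tfrac12.$$
Lemma C.2 also preserves $\gamma z\le w$. All the states of the epoch, including the last one, are therefore good.

**Between epochs.** At a change of epoch, $w$ and $\beta$ stay the same, $\gamma$ decreases and $\tau$ is at least halved. Each $z_i$ is replaced by a number at most $w_iz_i^2\le z_i/2$. The next epoch thus starts in a good state with $\Phi\le1/4$.

The first epoch does too, because initially $h_i\le2$, $s_i\ge1$ and $z_i\le de^{-\Lambda^3/2}$. By a union bound, all states are good with probability at least $1-\delta$.

**Final bound.** In a good state, $EG(w)\le2\beta\le4\varepsilon$. By (9), both profiles played during the step have gap at most $5\varepsilon$.

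Epoch $k$ lasts $2NJ=2\Lambda^{15}d\varepsilon^{-3}+2\Lambda^{18}\varepsilon^{-4}$ rounds, and these lengths grow geometrically. A round $t$ of epoch $k$ therefore satisfies
$$\varepsilon=O\big(\Lambda^5(d/t)^{1/3}+\Lambda^{9/2}t^{-1/4}\big).$$
It also satisfies $t\ge2^k$, so $\Lambda=O(\Lambda_0\log(dt/\delta))$. The theorem follows. $\blacksquare$
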